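# On the minimax discriminant power for many Gaussian classes, and the limits of matrix exponential discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix exponential discriminant analysis was designed to retain discriminant power when the dimension $d$ far exceeds the sample size $n$. We determine how much power any method can retain in the following model. There are $K\to\infty$ Gaussian classes with a common unknown covariance $\Sigma$ and a fixed number $L\ge2$ of samples each. The centered class means span a fixed number $r$ of dimensions. The power of a feature is the fraction of its variance on new data that is due to the class. Suppose that $\|\Sigma\|_F\le1$, that the $r$ between-class variances are of order $n^{-1/2}$ and at least $\theta/\sqrt{n(L-1)}$, and that every direction spanned by the centered means has power at least $\rho$. When $d$ is at least a constant multiple of $n$, we prove that the best worst-case power of $r$ learned linear features tends to

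$$\frac{\rho\,(\theta^2-1)_+}{\theta^2+(L-2)\rho}.$$

No further condition on $\Sigma$ and no upper bound on $d$ is needed, and the value is attained in $O(dn^2+n^3)$ operations. In contrast, whenever $d/n\to\infty$, the worst-case power of exponential discriminant analysis on the same models tends to zero, however its two scatter matrices are scaled. The same holds for regularized linear discriminant analysis.

**Keywords** Dimensionality reduction · Small-sample-size problem · Matrix exponential · Discriminant power · Minimax optimality

**Mathematics Subject Classification** 62H30 · 62C20 · 65F15 · 60B20

## 1 Introduction

In face recognition and similar tasks, the training set has many classes, a few samples of each, and far more coordinates than samples. Linear discriminant analysis (LDA) seeks directions in which the between-class scatter $S_B$ is large relative to the within-class scatter $S_W$. For such data $S_W$ is singular, which is known as the small-sample-size problem.

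One remedy adds a multiple of the identity to $S_W$ [10]. Exponential discriminant analysis (EDA) [19] instead uses the pencil $(\exp(S_B),\exp(S_W))$, and Wang et al. [16] extended this idea to graph embedding. Krylov solvers were developed in [17]. Shi, Luo and Wu [14] reduced the computation to an $n\times n$ problem and bounded the effect of small perturbations of the data.

The motivation for this work is that exponential methods often discriminate better in experiments and tolerate noise. However, neither nonsingularity nor a perturbation bound shows that the computed features separate new samples. Two questions remain. How much discriminant power can be learned from such a training set? Do exponential methods learn it?

Out-of-sample performance has been analyzed for LDA with a fixed number of classes [3] and for two-class regularized LDA [7], with $d$ proportional to $n$. Many classes were studied under sparsity in [1]. The closest work concerns random effects models, again with $d$ proportional to $n$. Fan, Johnstone and Sun [8] estimate between-class eigenvalues and directions under isotropic noise by tuning a linear combination of scatter matrices. Fan, Sun and Wang [9] describe the outlying eigenpairs of such combinations for general bounded covariances, and leave improved estimation in that case open.

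In related models, Zhang et al. [20] find that the best spectral threshold for generalized linear models with correlated designs is reached with weights that depend on the covariance only through its trace. The papers [2, 5] use nonsymmetric matrices to separate signal from heterogeneous noise. None of these works determines the best discriminant power over all procedures when the covariance is arbitrary and unknown.

We work with many Gaussian classes of equal fixed size and common covariance, whose centered means span a fixed number of dimensions. Our first contribution is the exact asymptotic minimax power over the models of Definition 2.1, for every $d$ above a constant multiple of $n$, together with an algorithm that attains it (Theorem 4.4). The covariance may have dominant eigenvalues and an arbitrarily large trace.

Our second contribution is that EDA, at every scaling, has asymptotic worst-case power zero on the same models once $d/n\to\infty$ (Theorem 5.1 and Corollary 5.2). On explicit examples it still fails with polynomially more samples than the new algorithm needs.

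Section 2 gives the model. Section 3 presents the algorithm, and Sect. 4 proves its optimality. Section 5 treats exponential methods, and Sect. 6 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$. Limits are taken as $K\to\infty$, and "with high probability" means with probability tending to one. Statements involving $O_P$ and $o_P$ are proved along arbitrary sequences of models that satisfy their hypotheses. They are therefore uniform over such models and can be applied conditionally. We use freely that an $a\times b$ standard Gaussian matrix with $a\ge b$ has all its singular values equal to $\sqrt a+O_P(\sqrt b)$ [6].

## 2 Preliminaries

### 2.1 Linear discriminant analysis and discriminant power

The data matrix $X\in\mathbb R^{d\times n}$ contains $L\ge2$ samples from each of $K$ classes, so $n=KL$. The samples are independent, and those of class $k$ have law $N(\mu_k,\Sigma)$ with $\Sigma$ positive definite. The between-class covariance is

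$$B=\frac1K\sum_{k=1}^K(\mu_k-\bar\mu)(\mu_k-\bar\mu)^T=U\operatorname{diag}(\beta_1,\dots,\beta_r)U^T,\qquad U^TU=I_r .$$

Put $p=K-1$ and $m=n-K$. Let $\Phi_B\in\mathbb R^{n\times p}$ be an orthonormal basis of the vectors that are constant on classes and sum to zero. Let $\Phi_W\in\mathbb R^{n\times m}$ be one of the vectors that sum to zero on each class. With $Y_B=X\Phi_B$ and $Y_W=X\Phi_W$, the scatter matrices are $S_B=Y_BY_B^T$ and $S_W=Y_WY_W^T$. Moreover,

$$Y=[Y_B,Y_W]=UC^T+E,\qquad B=UC^TCU^T/n. \tag{2.1}$$

Here $E$ has independent $N(0,\Sigma)$ columns, and $C\in\mathbb R^{(p+m)\times r}$ is deterministic with its last $m$ rows zero. The only other information in $X$ is the sample mean, which is independent of $Y$.

The *discriminant power* of a nonzero vector $v$, and that of an $r$-dimensional subspace $\mathcal V=\operatorname{span}\{V\}$, are

$$J(v)=\frac{v^TBv}{v^T(B+\Sigma)v},\qquad J(\mathcal V)=\frac1r\operatorname{tr}\big((V^T(B+\Sigma)V)^{-1}V^TBV\big).$$

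This is the LDA criterion, in its total-scatter form, evaluated on the population. The Fisher ratio $J(v)/(1-J(v))$ is half the average squared distance between two projected class means, measured in within-class standard deviations.

**Definition 2.1** Fix $L\ge2$, $r\ge1$, $0<\theta<\bar\theta$ and $0<\rho<1$. Let $N=n(L-1)$, the number of ordered pairs of distinct samples with the same label. The class $\mathcal M(\theta,\rho)$ consists of the models above for which

1. $\|\Sigma\|_F\le1$;
2. $\theta\le\beta_a\sqrt N\le\bar\theta$ for $a=1,\dots,r$;
3. $J(u)\ge\rho$ for every nonzero $u\in\operatorname{span}\{U\}$.

The first condition fixes the unit of measurement. The constant $\bar\theta$ will not affect the answer, which is

$$J^*(\theta,\rho)=\frac{\rho\,(\theta^2-1)_+}{\theta^2+(L-2)\rho}. \tag{2.2}$$

### 2.2 A general framework for exponential discriminant analysis

Call a pair of functions $(f,g)$ on $[0,\infty)$ *admissible* if $f$ is nonnegative, convex and strictly increasing, and $g$ is positive and nondecreasing. The associated method returns the span of the leading eigenvectors of

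$$f(S_B)v=\lambda\,g(S_W)v. \tag{2.3}$$

The pair may depend on the data. EDA has $f(x)=e^{t_1x}$ and $g(x)=e^{t_2x}$ with $t_1,t_2>0$. The normalized version in [14] takes $t_1=1/\|S_B\|_F$ and $t_2=1/\|S_W\|_F$. Regularized LDA has $f(x)=x$ and $g(x)=x+t$ with $t>0$.

## 3 A fast algorithm with optimal discriminant power

### 3.1 A shifted eigenvalue problem

Define

$$W=\operatorname{diag}(w_BI_p,-w_WI_m),\qquad w_B=\sqrt{\frac{m}{p(p+m)}},\qquad w_W=\sqrt{\frac{p}{m(p+m)}} .$$

Then $\operatorname{tr}W=0$ and $\|W\|_F=1$. For a real shift $t$, let $T(t)=W(Y^TY-tI)$.

**Algorithm 1** (shifted discriminant analysis)

*Input:* $Y_B$, $Y_W$ and $r$.

1. Set $t=\|Y_W\|_F^2/m$, an estimate of $\operatorname{tr}\Sigma$.
2. Compute the real invariant subspace $\mathcal C$ of $T(t)$ for its $r$ eigenvalues of largest modulus.
3. Return $\mathcal V=Y\mathcal C$.

If a step of either algorithm in this section is undefined, or the result has the wrong dimension, an arbitrary $r$-dimensional subspace is returned. The next theorem expresses the small eigenproblem in terms of the scatter matrices.

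**Theorem 3.1** *Suppose that both denominators in*

$$M(\lambda,t)=\frac{S_B}{\lambda/w_B+t}-\frac{S_W}{\lambda/w_W-t}$$

*are nonzero. Then $c\mapsto Yc$ is a bijection from the null space of $\lambda I-T(t)$ onto that of $I-M(\lambda,t)$.*

*Proof* Put $F=(\lambda I+tW)^{-1}W$. The equation $T(t)c=\lambda c$ reads $c=FY^TYc$, and $M(\lambda,t)=YFY^T$. The inverse map is $v\mapsto FY^Tv$. □

**Remark 3.1** When $t>\lambda/w_W$, the within-class scatter enters with a *positive* weight, whereas (2.3) always penalizes it. A related negative ridge effect for two classes was found in [4]. Subtracting a noise level from a Gram matrix is used in [18], and data-dependent weights for scatter matrices in [8].

### 3.2 An algorithm for arbitrary covariance matrices

Our analysis of Algorithm 1 requires $\|\Sigma\|$ to be small. We enforce this by regressing out a few randomized covariates, in the spirit of randomized range finding [12].

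**Algorithm 2** (shifted discriminant analysis with covariates)

*Input:* $Y_B$, $Y_W$ and $r$, in units for which $\|\Sigma\|_F\le1$.

1. Put $k=\lfloor n^{1/4}\rfloor$ and $\kappa=k^{3/4}$. Split $Y_W=[P,Y_0,Y_1]$, where $P$ has $k$ columns and $Y_0$ has $k^2$.
2. For $i\in\{B,0,1\}$, form $\Psi_i$ by adding independent $N(0,\kappa)$ variables to the entries of $P^TY_i$.
3. Let $O_B$ and $O_1$ be orthonormal bases of the null spaces of $\Psi_B$ and $\Psi_1$. Apply Algorithm 1 to $(Y_BO_B,Y_1O_1)$, with $p,m$ replaced by the new column counts. Let $V'$ be a basis of its output.
4. Return the span of $V=V'-P\widehat G$, where $\widehat G=(\Psi_0\Psi_0^T)^{-1}\Psi_0Y_0^TV'$.

The cost is $O(dn^2+n^3)$ operations, the same order as in [14]. Neither $\theta$ nor $\rho$ is used.

## 4 Optimality analysis of the proposed algorithm

The analysis has four steps.

**(1) First, we bound products of the noise matrix.**

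Assume in this step that $\|\Sigma\|_F\le1$ and that $\delta=\max\{\|\Sigma\|,\|W\|\}\le n^{-c}$ for some fixed $c>0$. Put $\tau=\operatorname{tr}\Sigma$ and $A=E^TE-\tau I$. The formula of Haagerup and Larsen [11] for products of centered free variables suggests that the spectral radius of $WA$ is about $\|W\|_F\|\Sigma\|_F$. We need estimates of this kind that are uniform in $d$.

An *end* is either a deterministic feature vector $u\in\mathbb R^d$ or a deterministic sample vector $\xi\in\mathbb R^{p+m}$. Set $\langle u,u'\rangle=u^T\Sigma u'$, $\langle\xi,\xi'\rangle=\xi^T\xi'$, and $|e|^2=\langle e,e\rangle$ for an end $e$ of either kind. For $j\ge0$, define the *chains*

$$z_j(\xi,\xi')=\xi^TA(WA)^j\xi',\quad z_j(u,\xi)=u^TE(WA)^j\xi,\quad z_j(u,u')=u^TE(WA)^jWE^Tu'.$$

For $j\ge1$, define the vectors

$$g_0(u)=u,\qquad g_{2j}(u)=E(WA)^{j-1}WE^Tu,\qquad g_{2j-1}(\xi)=E(WA)^{j-1}\xi .$$

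**Lemma 4.1** *(i) With $q=4j+4$,*

$$\mathbb E\,z_j(e,e')^2\le q^2(1+q\delta^{1/3})^q\,|e|^2|e'|^2 .$$

*(ii) For fixed $i,l$, the scalar $g_i(e)^T\Sigma g_l(e')$ is $o_P(|e||e'|)$ if $i\ne l$. If $i=l$, it equals*

$$\|\Sigma\|_F^{2\lceil i/2\rceil}\langle e,e'\rangle+o_P(|e||e'|).$$

*Proof* Call each occurrence of $E$ or $E^T$ a vertex. A vertex has a feature index and a sample index. Consecutive vertices of a chain are joined by a link. It is a feature link, carrying $I$, inside a factor $A$, and a sample link, carrying $W$, otherwise.

We have $\mathbb E\,E_{ai}E_{bl}=\Sigma_{ab}1_{i=l}$. Wick's formula therefore expresses the expectation of a product of chains as a sum over perfect matchings $\pi$ of the vertices. The subtraction of $\tau I$ removes exactly the matchings that pair the two vertices of one factor $A$ [13, Chap. 3].

Fix $\pi$. Follow the feature indices alternately along matched pairs and feature links, and do the same for the sample indices. This produces strands, each of which is closed or joins two ends. The contribution of $\pi$ is the product of the values of its strands:

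- A closed strand with $h$ links has value $\operatorname{tr}\Sigma^h$ or $\operatorname{tr}W^h$. The case $h=1$ is either excluded or gives $\operatorname{tr}W=0$. For $h=2$ the value is at most one. For $h\ge3$ its modulus is at most $\delta^{h-2}\le\delta^{h/3}$.
- An open strand with $h$ links has value $u^T\Sigma^{h+1}u'$ or $\xi^TW^h\xi'$. Its modulus is at most $\delta^h$ times the product of the sizes of its two ends.

Call a link good if it lies on a closed strand with two links, and bad otherwise. In $\mathbb E z_j^2$, a matching with $b$ bad links contributes at most $\delta^{b/3}|e|^2|e'|^2$ in modulus.

If a link $\{x,x'\}$ is good, then $\pi(x')$ is the neighbor of $\pi(x)$ along a link of the same kind. Read the two chains from left to right. Then $\pi$ is determined by the partners of their first vertices, the set of bad links, and the partner of the vertex following each bad link. There are at most $q$ vertices and $q$ links. Summing over these choices proves (i).

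For (ii), the case $i=l=0$ is trivial. If $i=0<l$, the scalar is a chain with end $\Sigma u$, and $|\Sigma u|\le\delta|u|$, so (i) applies.

If $i,l\ge1$, the scalar has the same structure as a chain, with an additional middle feature link that carries $\Sigma$ and has no subtraction. Call this link good if its two vertices are matched to each other. Its strand then has value $\|\Sigma\|_F^2$. Any other strand containing a middle link contributes a factor at most $\delta$, apart from the sizes of its ends.

Thus, up to $o(1)$ times the sizes of the ends, the first and second moments come only from matchings in which all links are good. Propagating outward from a good middle link forces $\pi$ to be the reflection of that chain about its middle. This requires $i=l$, and gives the value $\|\Sigma\|_F^{2\lceil i/2\rceil}\langle e,e'\rangle$ for each copy of the chain. Chebyshev's inequality finishes the proof. □

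For a finite family $\mathcal E$ of ends of one kind, let $|\mathcal E|^2=\sum_{e\in\mathcal E}|e|^2$. Write $z_j(\mathcal E,\mathcal E')$ for the corresponding matrix of chains.

**Lemma 4.2** *Fix $s>1$. With high probability the spectral radius of $WA$ is less than $s$. Moreover,*

$$\sup_{j\ge0}s^{-j}\|z_j(\mathcal E,\mathcal E')\|_F=O_P(|\mathcal E||\mathcal E'|).$$

*Proof* Let $j_0=\lceil\log^2n\rceil$ and $1<s_1<s$. For $j\le2j_0$, Lemma 4.1 gives

$$\mathbb E\|z_j(\mathcal E,\mathcal E')\|_F^2=O\big((j+1)^2\big)|\mathcal E|^2|\mathcal E'|^2 .$$

Multiplying by $s^{-2j}$ and summing handles these $j$.

Taking the columns of $W$ and of $I$ as ends gives $\mathbb E\|(WA)^j\|_F^2=O(nj^2)$ for $1\le j\le2j_0$. With high probability, therefore, $\|(WA)^j\|\le s_1^j$ for $j_0\le j\le2j_0$. Submultiplicativity extends this bound to all $j\ge j_0$, which proves the first assertion.

Every chain has the form $y^T(WA)^jy'$, where $y$ and $y'$ are among $\xi$, $A\xi$, $E^Tu$ and $WE^Tu$. Each of these vectors has mean squared norm $O(n)|e|^2$. Hence $\|z_j\|_F\le O_P(n)s_1^j|\mathcal E||\mathcal E'|$ simultaneously for all $j\ge j_0$. Finally, $n(s_1/s)^{j_0}\to0$. □

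**(2) Second, we compute the power of Algorithm 1.**

Let $\Theta=C^TWC=nw_B\,U^TBU$. If $p/K\to1$ and $m/K\to L-1$, then

$$nw_B=(1+o(1))\sqrt N,\qquad nw_B^2\to L-1. \tag{4.1}$$

**Theorem 4.3** *Consider (2.1) with $r,L$ fixed, $p/K\to1$ and $m/K\to L-1$. Suppose that $\|\Sigma\|_F\le1$, that $\|\Sigma\|\le n^{-c}$ for a fixed $c>0$, and that $\|U^T\Sigma U\|=O(n^{-1/2})$. Suppose that the eigenvalues of $\Theta$ lie in a fixed interval $[\theta_1,\theta_2]\subset(1,\infty)$. Let the real shift $t=\tau+\eta$, which may depend on the data, satisfy one of the following:*

*(a) $\eta=o_P(1)$;*

*(b) $\eta=O_P(1)$, and in addition $d=O(n)$ and $\|\Sigma\|=O(n^{-1/2})$.*

*Then, with high probability, $T(t)$ has exactly $r$ eigenvalues of modulus at least $s_0=(1+\theta_1)/2$. They lie within $O_P(n^{-1/2})$ of the spectrum of $\Theta$. If $\mathcal C$ is their invariant subspace, then $U^T$ maps $\mathcal V=Y\mathcal C$ bijectively onto $\mathbb R^r$. Uniformly for $v\in\mathcal V$, with $\gamma=U^Tv$,*

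$$v^T\Sigma v=\gamma^TU^T\Sigma U\gamma+\sum_{j\ge1}\|\Sigma\|_F^{2j}\,\gamma^T\Theta^{-j}\big(U^T\Sigma U+w_B\Theta\big)\Theta^{-j}\gamma+o_P(n^{-1/2})\|\gamma\|^2. \tag{4.2}$$

*Proof* We locate the eigenvalues by the determinant and Neumann series method of [15]. For $|\lambda|\ge s_0$, put

$$R=(\lambda I-WA)^{-1}W=\sum_{j\ge0}\lambda^{-j-1}(WA)^jW,\qquad Z=E^TU .$$

Note that $R^T=R$. The columns of $W$, and those of $\Sigma^{1/2}$, form families of ends of size at most one. The columns of $U$, and those of $WC$, form families of size $O(n^{-1/4})$, because $C^TW^2C=w_B\Theta$. Lemma 4.2 with $s<s_0$ gives, uniformly in $|\lambda|\ge s_0$,

$$\|R\|_F+\|\Sigma^{1/2}ER\|_F=O_P(1),\qquad \|R[Z,C]\|+\|\Sigma^{1/2}ER[Z,C]\|=O_P(n^{-1/4}), \tag{4.3}$$

$$[Z,C]^TR[Z,C]=\operatorname{diag}(0,\Theta/\lambda)+O_P(n^{-1/2}). \tag{4.4}$$

We claim that $|\eta|(\|R\|+\|\Sigma^{1/2}ER\|)=o_P(1)$. In case (a) this follows from (4.3). In case (b), $\|A\|=O_P(\sqrt n)$ and $\|\Sigma^{1/2}E\|=O_P(1)$. Each fixed term of the series for $R$ then has norm $O_P(n^{-1/2})$, and its tails are geometrically small by Lemma 4.2. So $\|R\|=o_P(1)$, and the claim follows.

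Consequently

$$\widehat R=(\lambda I-W(A-\eta I))^{-1}W=R-\eta R(I+\eta R)^{-1}R$$

exists for all $|\lambda|\ge s_0$ with high probability. By (4.3), it also satisfies (4.4), and

$$\|\Sigma^{1/2}E(\widehat R-R)[Z,C]\|=o_P(n^{-1/4}). \tag{4.5}$$

Now $T(t)=W(A-\eta I)+W\big(ZC^T+C(Z+C)^T\big)$. For $x\in\mathbb R^r$, the equation $(\lambda I-T(t))c=WCx$ is therefore equivalent to

$$c=\widehat R\big(Z\alpha+C(\zeta+x)\big),\qquad \alpha=C^Tc,\qquad \zeta=(Z+C)^Tc=U^TYc .$$

Eliminating $c$ and using (4.4) gives a linear system of order $2r$, which has the form

$$\alpha=\Theta(\zeta+x)/\lambda,\qquad \zeta=\alpha, \tag{4.6}$$

up to errors $O_P(n^{-1/2})(\|\alpha\|+\|\zeta+x\|)$.

By Sylvester's identity, the determinant of this system is $\det(\lambda I-T(t))/\det(\lambda I-W(A-\eta I))$. It equals $\det(I-\Theta/\lambda)+O_P(n^{-1/2})$. Rouché's theorem in the variable $1/\lambda$ shows that it has exactly $r$ zeros in $|\lambda|\ge s_0$. At a zero, (4.6) with $x=0$ gives $\|(I-\Theta/\lambda)\zeta\|=O_P(n^{-1/2})\|\zeta\|$ for some $\zeta\ne0$. Since $\Theta$ is symmetric, this locates the eigenvalues as claimed.

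Take a fixed circle in $\operatorname{Re}\lambda>s_0$ that encloses $[\theta_1,\theta_2]$. On this circle, (4.6) gives

$$\alpha=\Theta(\lambda I-\Theta)^{-1}x+O_P(n^{-1/2})\|x\|,\qquad \zeta+x=\lambda(\lambda I-\Theta)^{-1}x+O_P(n^{-1/2})\|x\| .$$

The vector $v(x)=\frac1{2\pi i}\oint Yc\,d\lambda$ belongs to $\mathcal V$, and $U^Tv(x)=\Theta x+O_P(n^{-1/2})\|x\|$. Since $\dim\mathcal V\le r$, the vectors $v(x)$ fill $\mathcal V$, and $U^T$ is bijective on it.

Substitute $Yc=U\alpha+Ec$, use (4.3) and (4.5), and integrate term by term. With $\gamma_0=\Theta x$, we obtain

$$v(x)=U\gamma_0+\sum_{j\ge1}\Big(g_{2j}(U\Theta^{-j}\gamma_0)+g_{2j-1}(WC\Theta^{-j}\gamma_0)\Big)+y,$$

where $\|\Sigma^{1/2}y\|=o_P(n^{-1/4})\|x\|$.

By Lemma 4.2, the tail of the series after $j$ terms has $\Sigma$-norm $O_P(n^{-1/4})(s/s_0)^j\|x\|$. Apply Lemma 4.1(ii) to any fixed number of terms, using linearity in $x$, and then let that number grow. This proves (4.2) with $\gamma_0$ in place of $\gamma$. The difference is absorbed by the error term. □

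The shift in Algorithm 1 has mean $\tau$ and variance $2\|\Sigma\|_F^2/m$, so it satisfies (a). Suppose that $\theta>1$, that $\|\Sigma\|_F\le1$ and $\|\Sigma\|\le n^{-c}$, and that conditions 2 and 3 of Definition 2.1 hold up to $o(1)$. Then $U^T\Sigma U\preceq(\rho^{-1}-1+o(1))U^TBU$. Also $v^TBv=\gamma^TU^TBU\gamma$, and $U^TBU$ is a multiple of $\Theta$. From (4.1) and (4.2), uniformly over nonzero $v\in\mathcal V$,

$$\frac1{J(v)}\le\frac1\rho+\Big(\frac1\rho+L-2\Big)\sum_{j\ge1}\theta^{-2j}+o_P(1)=\frac1{J^*(\theta,\rho)}+o_P(1). \tag{4.7}$$

The same holds for any shift allowed in Theorem 4.3. There is equality in (4.7) if $\|\Sigma\|_F\to1$, $\Theta\to\theta I$, and $J(u)\to\rho$ uniformly on $\operatorname{span}\{U\}$.

**(3) Third, we remove the restriction on $\|\Sigma\|$.**

Consider Algorithm 2 on any model in $\mathcal M(\theta,\rho)$ with $\theta>1$. Conditions 2 and 3 give $\|U^T\Sigma U\|=O(n^{-1/2})$ and $\|C\|^2=O(\sqrt n)$. Given $P$, define

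$$\Omega=P^T\Sigma P+\kappa I,\quad \Gamma=\Sigma P\Omega^{-1},\quad \Sigma'=\Sigma-\Gamma P^T\Sigma,\quad U'=U-\Gamma P^TU=\Sigma'\Sigma^{-1}U .$$

Let $C_B$ consist of the first $p$ rows of $C$. Gaussian regression of each noise column on the noise in its covariates gives

$$Y_B=\Gamma\Psi_B+U'C_B^T+E_B',\qquad Y_i=\Gamma\Psi_i+E_i'\quad(i=0,1).$$

Given $P$, the columns of the matrices $E_i'$ are independent $N(0,\Sigma')$ vectors, independent of all the $\Psi_i$. Conditionally on $P$ and the $\Psi_i$, the input to Algorithm 1 is thus a model of the form (2.1). Its noise covariance is $\Sigma'\preceq\Sigma$, so $\|\Sigma'\|_F\le1$. Its between-class covariance is $B'=U'C'^TC'U'^T/n$, where $C'=O_B^TC_B$. We check the remaining hypotheses of (4.7).

*The covariance.* The matrix $H=\Sigma^{1/2}P$ has $k$ independent $N(0,\Sigma^2)$ columns. Put $Q=k\Sigma^2+\kappa I$ and $\Delta=HH^T-k\Sigma^2$. Then

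$$\Sigma'=\kappa\Sigma^{1/2}(Q+\Delta)^{-1}\Sigma^{1/2},\qquad \mathbb E\|\Delta\|_F^2\le2k,\qquad \mathbb E\|\Delta y\|^2\le2k\|\Sigma y\|^2$$

for each fixed $y$. Since $\sqrt k=o(\kappa)$, we have $Q+\Delta\succeq Q/2$ with high probability. Hence

$$\|\Sigma'\|\le\max_{\sigma\ge0}\frac{2\kappa\sigma}{k\sigma^2+\kappa}=k^{-1/8}.$$

*The directions.* The resolvent identity gives

$$U'=\kappa Q^{-1}U-\kappa\Sigma^{1/2}(Q+\Delta)^{-1}\Delta Q^{-1}\Sigma^{-1/2}U .$$

Here $\|\kappa\Sigma^{1/2}(Q+\Delta)^{-1}\|\le1$, and

$$\mathbb E\|\Delta Q^{-1}\Sigma^{-1/2}U\|_F^2\le2k\kappa^{-2}\operatorname{tr}(U^T\Sigma U)=o(n^{-1/2}).$$

Also $\|U-\kappa Q^{-1}U\|\le(k/\kappa)\|\Sigma^{1/2}U\|\to0$, and $\kappa Q^{-1}$ is a contraction that commutes with $\Sigma$. Therefore

$$U'=U+o_P(1),\qquad U'^T\Sigma'U'\preceq U^T\Sigma U+o_P(n^{-1/2})I .$$

*The signal strength.* We have $\|P^TU\|^2=O_P(kn^{-1/2})$. So $\Omega^{-1/2}\Psi_B$ is a standard Gaussian $k\times p$ matrix plus a matrix of norm $O_P(\sqrt k)$. Its smallest singular value is $(1+o_P(1))\sqrt p$, while its restriction to $\operatorname{span}\{C_B\}$ has norm $O_P(\sqrt k)$. The orthogonal projector onto its row space thus has norm $O_P(\sqrt{k/p})$ on $\operatorname{span}\{C_B\}$. This gives $C'^TC'=C^TC+o_P(\sqrt n)$.

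The reduced model therefore satisfies conditions 2 and 3 up to $o_P(1)$, and (4.7) applies to $\operatorname{span}\{V'\}$ with $(B',\Sigma')$.

*The last step.* The output does not depend on the choice of basis, so normalize $V'^T\Sigma'V'=I$. Given $P$, the matrix $V'$ is independent of $(\Psi_0,E_0')$. The regression error

$$G_0=\widehat G-\Gamma^TV'=(\Psi_0\Psi_0^T)^{-1}\Psi_0E_0'^TV'$$

comes from $k^2$ observations of $k$ Gaussian covariates, so $\|\Omega^{1/2}G_0\|_F^2=O_P(1/k)$. Direct expansion gives

$$V^T\Sigma V+\kappa\widehat G^T\widehat G=I+G_0^T\Omega G_0,\qquad U^TV=U'^TV'-U^TPG_0 .$$

Moreover, $\|U^TPG_0\|=o_P(1)$ and $C'^TC'\preceq C^TC$. Uniformly over unit vectors $y\in\mathbb R^r$, it follows that

$$\|\Sigma^{1/2}Vy\|\le1+o_P(1),\qquad \|B^{1/2}Vy\|\ge\|B'^{1/2}V'y\|-o_P(1).$$

Hence $V$ has rank $r$ with high probability, and

$$\min_{0\ne v\in\operatorname{span}\{V\}}J(v)\ge J^*(\theta,\rho)-o_P(1). \tag{4.8}$$

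**(4) Finally, we show that no method does better.**

We use the classical method of a least favorable prior. The prior will be chosen so that its Bayes rule solves the eigenproblem of Theorem 3.1.

Fix $\theta_0>\max\{1,\theta\}$ and $\rho_0\in(\rho,1)$. Put $\omega=\rho_0/(1-\rho_0)$ and

$$b=\frac{\theta_0^2\,\omega\,(1+(L-1)\omega)}{\theta_0^2(1+L\omega)+(L-1)\omega^2},\qquad \ell_W=1-\frac b\omega,\qquad \ell_B=Lb-\ell_W,\qquad D=\Big\lceil\frac{b^2N}{\theta_0^2}\Big\rceil .$$

Substitution shows that $0<b<\min\{\omega,\theta_0^2\}$ and

$$\ell_W(1+L\omega)=\omega\Big(1+\frac{(L-1)b}{\theta_0^2}\Big),\qquad \ell_B=(L-1)\omega\Big(1-\frac b{\theta_0^2}\Big),\qquad \frac{1+\ell_B}{1-\ell_W}=1+L\omega, \tag{4.9}$$

$$b-\ell_W=\frac{(L-1)\omega^2(\theta_0^2-1)}{\theta_0^2(1+L\omega)+(L-1)\omega^2}>0 .$$

In particular, $\ell_B>0$ and $0<\ell_W<1$.

*The prior.* Work first in dimension $D$. Draw $U$ uniformly among $D\times r$ matrices with orthonormal columns, and set $\Sigma=I-\ell_WUU^T$. Draw the entries of $C_B$ independently from $N(0,Lb)$. Draw $\sqrt n\,\bar\mu$ from $N(0,\ell_WUU^T)$, so that the sample mean carries no information about $U$.

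Given $U$, the columns of $Y_B$ and $Y_W$ are independent centered Gaussian vectors with covariances $I+\ell_BUU^T$ and $I-\ell_WUU^T$, respectively. The posterior density of $U$ is therefore proportional to

$$\exp\big(\tfrac12\operatorname{tr}U^TM_*U\big),\qquad M_*=\frac{\ell_B}{1+\ell_B}S_B-\frac{\ell_W}{1-\ell_W}S_W .$$

*The Bayes rule.* Work in an eigenbasis of $M_*$. Changing the signs of rows of $U$ shows that the posterior mean of $UU^T$ is diagonal. Swapping two rows shows that its diagonal entries are ordered as the eigenvalues of $M_*$, because the density is larger when the longer row goes with the larger eigenvalue. Hence a leading unit eigenvector $v_*$ of $M_*$ maximizes $\mathbb E\|U^T\hat v\|^2$ among all data-dependent unit vectors $\hat v$.

We have $U^TBU=bI+O_P(n^{-1/2})$. If a subspace $\mathcal V$ has squared principal cosines $q_1,\dots,q_r$ with $\operatorname{span}\{U\}$, then, uniformly in $\mathcal V$,

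$$J(\mathcal V)=\frac1r\sum_{a=1}^rh(q_a)+o_P(1),\qquad h(q)=\frac{bq}{1+(b-\ell_W)q}.$$

The function $h$ is increasing and concave. Also $\sum_aq_a=\sum_a\|U^Tv_a\|^2$ for any orthonormal basis $(v_a)$ of $\mathcal V$. By Jensen's inequality, every procedure satisfies

$$\mathbb E\,J(\widehat{\mathcal V})\le h\big(\mathbb E\|U^Tv_*\|^2\big)+o(1). \tag{4.10}$$

*The power of $v_*$.* Multiply the data by $D^{-1/4}$. In the new units, $\|\Sigma\|_F\le1$ and $\|\Sigma\|_F\to1$. Also $\|\Sigma\|=O(n^{-1/2})$, $\tau=\sqrt D+O(n^{-1/2})$ and $\Theta=\theta_0I+O_P(n^{-1/2})$. By (4.9),

$$\frac{\theta_0/w_W-\tau}{\theta_0/w_B+\tau}=\frac{(L-1)(1-b/\theta_0^2)}{1+(L-1)b/\theta_0^2}+O(n^{-1})=\frac{\ell_B/(1+\ell_B)}{\ell_W/(1-\ell_W)}+O(n^{-1}).$$

Thus $M_*$ is a positive multiple of $M(\lambda_*,\tau)$ for some $\lambda_*=\theta_0+O(n^{-1})$. Near $\theta_0$, both denominators of $M(\lambda,\tau)$ have order $\sqrt n$, and they are positive for all real $\lambda\ge\lambda_*$. Since $\|S_B\|+\|S_W\|=O_P(\sqrt n)$, the map $\lambda\mapsto M(\lambda,\tau)$ has Lipschitz constant $O_P(1)$ in a complex neighborhood of $\theta_0$.

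Let $\chi$ be the largest eigenvalue of $M(\lambda_*,\tau)$. We claim that $\chi=1+O_P(n^{-1/2})$. By Theorem 4.3 with $\eta=0$, and Theorem 3.1, the matrix $M(\lambda,\tau)$ has eigenvalue one at some $\lambda=\lambda_*+O_P(n^{-1/2})$. Since $M(\lambda_*,\tau)$ is symmetric, $\chi\ge1-O_P(n^{-1/2})$.

By the same theorems, one is not an eigenvalue of $M(\lambda,\tau)$ for real $\lambda>\lambda_+$, where $\lambda_+=\lambda_*+O_P(n^{-1/2})$. As $M(\lambda,\tau)\to0$ for $\lambda\to\infty$, continuity gives $M(\lambda_+,\tau)\preceq I$. This proves the claim.

By homogeneity, $M(\chi\lambda_*,\chi\tau)v_*=v_*$. So $v_*=Yc$ for an eigenvector $c$ of $T(\chi\tau)$ with eigenvalue $\theta_0+o_P(1)$. The shift error is $(\chi-1)\tau=O_P(1)$. Case (b) of Theorem 4.3 and the equality case of (4.7) now give $J(v_*)\to J^*(\theta_0,\rho_0)$ in probability. Since $J(v_*)=h(\|U^Tv_*\|^2)+o_P(1)$, the bound (4.10) becomes

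$$\mathbb E\,J(\widehat{\mathcal V})\le J^*(\theta_0,\rho_0)+o(1). \tag{4.11}$$

*Membership in the class.* Choose $\theta<\theta'<\min\{\bar\theta,\theta_0\}$, and rescale so that $B$ and $\Sigma$ are multiplied by $\theta'/\theta_0<1$. If $d>D$, append independent noise coordinates whose variance is small enough to keep $\|\Sigma\|_F\le1$. The resulting model lies in $\mathcal M(\theta,\rho)$ with high probability.

The added coordinates do not change the posterior. Since $J$ is invariant under changes of coordinates, they may be given unit variance in the proof of (4.10). Hence (4.11) still holds.

Together, the four steps give the main theorem.

**Theorem 4.4** *Fix $L,r,\theta,\bar\theta,\rho$ as in Definition 2.1. Let $d=d(K)\ge Ln\rho^2/(1-\rho)^2$. Then*

$$\lim_{K\to\infty}\ \sup_{\widehat{\mathcal V}}\ \inf_{\mathcal M(\theta,\rho)}\ \mathbb E\,J(\widehat{\mathcal V})=\frac{\rho\,(\theta^2-1)_+}{\theta^2+(L-2)\rho},$$

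*where the supremum is over all, possibly randomized, maps from the labeled data to $r$-dimensional subspaces. Algorithm 2 attains the limit. For $\theta>1$, it satisfies (4.8) uniformly over $\mathcal M(\theta,\rho)$ in every dimension $d\ge r$.*

*Proof* The quantity $J(\mathcal V)$ is an average of values $J(v)$ with $v\in\mathcal V$. So (4.8) gives the lower bound for $\theta>1$. For $\theta\le1$ the lower bound is trivial.

For the upper bound, $D\le\omega^2n(L-1)+1\le d$ when $\rho_0$ is close to $\rho$ and $K$ is large. The infimum over the class is at most the prior average conditional on membership in the class. By (4.11), this average is at most $J^*(\theta_0,\rho_0)+o(1)$. Let $\theta_0\downarrow\max\{1,\theta\}$ and $\rho_0\downarrow\rho$. □

**Remark 4.1** With two samples per class, the limit is $\rho(1-\theta^{-2})_+$. For every $L$, neither $d$ nor $\operatorname{tr}\Sigma$ appears in it, and the least favorable model has dimension proportional to $n$. For a given Frobenius bound, arbitrarily severe undersampling thus causes no further loss.

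## 5 Discriminant power of the matrix exponential methods

We now show that the methods of Sect. 2.2 do suffer from undersampling. When the trace of the noise is large, the ranges of $S_B$ and $S_W$ are nearly orthogonal, even if they contain the same nuisance factors. Penalizing $S_W$ then cannot remove those factors.

**Theorem 5.1** *Fix $L\ge2$ and $r\ge1$, and let $K\to\infty$. Let $B=\beta UU^T$ and $\Sigma=\sigma^2I+\alpha\Pi$, where $\Pi$ is an orthogonal projector of rank $s\ge1$ with $\Pi U=0$. Put $\varepsilon=n\alpha/(\sigma^2d)$, and suppose that*

$$\sigma^2\le\beta=o(\alpha),\qquad s=o(n),\qquad s\varepsilon^2\to0,\qquad \sqrt{n/d}=o(\varepsilon).$$

*Then the following hold simultaneously for all admissible pairs $(f,g)$.*

*(i) Every nonzero $v$ in the span of the $s$ leading eigenvectors of (2.3) has $J(v)=O_P(\beta^2/\alpha^2)$.*

*(ii) Let $V$ be an orthonormal basis of the span of the $r'$ leading eigenvectors, for any $1\le r'\le K-1$. Then $\operatorname{tr}(V^TBV)/\operatorname{tr}(V^T\Sigma V)=O_P(\beta^2/\alpha^2)$.*

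*Proof* Rescale so that $\sigma^2=1$. All error terms below are in probability and depend only on $Y$, not on $(f,g)$.

*The geometry of the data.* Split $\mathbb R^d$ into the range of $\Pi$, the span of $U$, and their orthogonal complement. The Gaussian singular value bounds give $\|U^TY\|^2=O(n\beta)=o(\varepsilon d)$, $\|\Pi Y\|^2=O(\varepsilon d)$, and

$$Y^TY=dI+Y^T\Pi Y+o(\varepsilon d). \tag{5.1}$$

They also show that the $s$ nonzero eigenvalues of $Y_B^T\Pi Y_B$ are $(1+o(1))\varepsilon d/L$.

Let $P_B$ and $P_W$ be the orthogonal projectors onto the ranges of $S_B$ and $S_W$. It follows that $\|P_WP_B\|=O(\varepsilon)$, and that every unit vector $v\in\operatorname{span}\{Y\}$ satisfies

$$\|U^Tv\|^2=O(\varepsilon\beta/\alpha),\qquad \|\Pi v\|^2=O(\varepsilon). \tag{5.2}$$

Let $a_1\ge\dots\ge a_p$ be the nonzero eigenvalues of $S_B$. By (5.1), $a_i=d(1+\varepsilon/L+o(\varepsilon))$ for $i\le s$, and $a_i=d(1+o(\varepsilon))$ for $i>s$. Let $\mathcal U$ be the eigenspace of $S_B$ for $a_1,\dots,a_s$. Applying (5.1) to the corresponding right singular space of $Y_B$ gives

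$$\|\Pi x\|^2=(1+o(1))\,\varepsilon/L\qquad\text{for all unit vectors }x\in\mathcal U. \tag{5.3}$$

*The leading eigenvalues.* We may assume $g(0)=1$. Put $\varphi=f-f(0)$, $F=\varphi(S_B)$ and $G=g(S_W)-I$. Both matrices are positive semidefinite, and they are supported on the ranges of $S_B$ and $S_W$, respectively. Write each eigenvalue as $\lambda=f(0)+\nu$.

For a unit vector $x\in\mathcal U$, the vector $y=(I-P_W)x$ has $Gy=0$ and $x^Ty=\|y\|^2=1-O(\varepsilon^2)$. Thus $y^TFy\ge\varphi(a_s)(1-O(\varepsilon^2))\|y\|^2$. Convexity gives $\varphi(a_s)/\varphi(a_{s+1})\ge a_s/a_{s+1}$. By the Courant–Fischer theorem, the $s$ leading eigenvalues satisfy

$$\nu\ge\Big(1+\frac{\varepsilon}{3L}\Big)\varphi(a_{s+1}). \tag{5.4}$$

The same test, with the whole range of $S_B$ in place of $\mathcal U$, shows that $\nu>0$ for the $p$ leading eigenvalues.

*The leading eigenvectors.* Let $v$ be an eigenvector with $\nu>0$, and put $z=Fv/\nu$. The eigenvalue equation is $Fv=(\nu I+\lambda G)v$. Hence

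$$v=(I-\Delta)z,\qquad \Delta=\lambda G(\nu I+\lambda G)^{-1},\qquad 0\preceq\Delta\preceq P_W .$$

Since $z$ lies in the range of $S_B$, we get $v\in\operatorname{span}\{Y\}$, $\|v-z\|=O(\varepsilon)\|z\|$, and $\|P_B\Delta z\|=O(\varepsilon^2)\|z\|$. Moreover,

$$(\nu I-F)z=-FP_B\Delta z .$$

Project this equation onto the eigenvectors of $S_B$ for $a_{s+1},\dots,a_p$. For the $s$ leading eigenvalues, (5.4) bounds the corresponding component of $z$ by $(3L/\varepsilon)\,O(\varepsilon^2)\|z\|$. So each of the $s$ leading unit eigenvectors is within $O(\varepsilon)$ of $\mathcal U$.

To pass to their span, choose these eigenvectors to be $(I+G)$-orthogonal. Since $\nu\le\lambda$, the formula $v=\nu(\nu I+\lambda G)^{-1}z$ gives $v^TGv\le\|P_Wz\|^2=O(\varepsilon^2)$. For $i\ne j$, therefore, $|v_i^Tv_j|=|v_i^TGv_j|=O(\varepsilon^2)$. Their Gram matrix is $I+O(s\varepsilon^2)$, and every unit vector $v$ in their span is within $O(\sqrt s\,\varepsilon)=o(1)$ of $\mathcal U$.

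For such $v$, (5.2) and (5.3) give

$$v^T\Sigma v\ge\alpha\|\Pi v\|^2\ge\frac{\alpha\varepsilon}{2L},\qquad v^TBv=O(\varepsilon\beta^2/\alpha).$$

This proves (i). In (ii), the span of $V$ lies in $\operatorname{span}\{Y\}$ and contains $v_1$. Hence $\operatorname{tr}(V^TBV)=O(r\varepsilon\beta^2/\alpha)$, while $\operatorname{tr}(V^T\Sigma V)\ge v_1^T\Sigma v_1\ge\alpha\varepsilon/(2L)$. □

**Corollary 5.2** *Fix the constants in Definition 2.1, and let $d/n\to\infty$. Let $\mathcal V_{f,g}$ be the span of the $r$ leading eigenvectors of (2.3). There is a sequence of models in $\mathcal M(\theta,\rho)$ along which*

$$\sup_{(f,g)\ \mathrm{admissible}}J(\mathcal V_{f,g})\to0\quad\text{in probability.}$$

*Proof* Take $s=r$, $\beta=\theta/\sqrt N$, $\sigma^2=1/(2\sqrt d)$ and $\alpha=n^{-1/2}\min\{d/n,n\}^{1/4}$. For large $K$, we have $\|\Sigma\|_F\le\frac12+\alpha\sqrt r\le1$. On $\operatorname{span}\{U\}$, $J(u)=\beta/(\beta+\sigma^2)\to1$. So the model belongs to $\mathcal M(\theta,\rho)$. Finally, $\varepsilon=2\sqrt{n/d}\,\min\{d/n,n\}^{1/4}$, and all the hypotheses of Theorem 5.1 hold. □

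**Remark 5.1** The gap in sample size can be polynomial. Fix $0<c<1$, and take $r=s=1$, $\sigma^2=1$, $\beta=d^{(1-c)/2}$ and $\alpha=\beta\log d$. After rescaling, Theorem 4.4 shows that Algorithm 2 reaches any prescribed power below one when $n$ is a sufficiently large constant multiple of $d^c$. By Theorem 5.1, the power of the leading EDA direction tends to zero throughout the range $d^c\le n\le d^{(1+c)/2}/\log^2d$, at every scaling.

**Remark 5.2** The model in Theorem 5.1 consists of clean data with within-class covariance $\alpha\Pi$, perturbed by white Gaussian noise. This is the type of perturbation tested in [14]. The failure occurs when the total noise variance $\sigma^2d$ is large compared with $n\alpha$. In Theorem 4.4, the same noise adds at most $\sigma^2\sqrt d$ to the Frobenius norm and $\sigma^2$ to the variance of a unit direction. There is no conflict with the bound in [14], which concerns small perturbations.

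## 6 Conclusion

For many Gaussian classes of equal fixed size, with a common covariance and a fixed number of discriminant directions, we have found the exact asymptotic minimax discriminant power over the class $\mathcal M(\theta,\rho)$. It is attained by a shifted eigenproblem of order less than $n$, at the same order of cost as fast EDA. Exponentiating the scatter matrices removes their singularity, but its worst-case power on this class tends to zero when $d/n\to\infty$.

These results are asymptotic and concern the worst case. The exponents in Algorithm 2 were chosen for the proof, and we have not tested its finite-sample behavior. Theorem 5.1 covers methods built from $S_B$ and $S_W$. It does not cover exponential methods built from nearest-neighbor graphs.
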